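\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\grk}{grk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Jacobian rank and memory capacity of two layer neural networks\\ on arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of independent labels that a neural network can fit is the rank of its Jacobian. For two layer networks with smooth activations this rank is known when the data is generic. We study it for every data set. Given $n$ distinct points in $\R^d$, let $\mu_m$ be the largest number of them that can be covered by $m$ affinely independent sets. For a GELU network with $m$ hidden neurons and generic weights, we prove that the rank is exactly $\mu_m$ with respect to the first layer and exactly $\min\{n,\mu_m+m\}$ with respect to all parameters. For the logistic function, tanh, softplus, SiLU, and all non-polynomial entire activations, the first layer rank is at most $\mu_m$, at least $\mu_m-\binom d2$, and at least $\mu_{\lceil m/2\rceil}$. It equals $\mu_m$ almost surely for a sample from any atomless distribution, however singular. The main step is a sharp theorem for the exponential activation. In geometric terms, it says that the generic rank of every toric variety is less than twice the bound obtained by counting parameters on subsets of coordinates, and that symmetric matrices are a worst case. As applications, we find, for every data set, the exact width at which a GELU network begins to fit an open set of labels and the exact width at which a gated network with random GELU gates fits all labels.
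\end{abstract}

\section{Introduction}

A common rule of thumb says that a neural network can fit about as many labels as it has parameters. The theorems behind this rule assume that the inputs are random, generic, or in general position. Many inputs are none of these. Pixels are quantized, categorical features are one-hot encoded, a token embedding is added to a position embedding, and different classes may occupy subspaces of very different dimensions. On such data the rule can fail badly: if half of the points lie on a line, then each neuron acts on that half through only three parameters, however large the ambient dimension. So we would like to know the correct count for a given data set, and whether the network attains it.

Let $X=[x_1|\cdots|x_n]\in\R^{d\times n}$. Our only standing assumption is that the columns are distinct. A two layer network with activation $\psi:\R\to\R$, weights $W\in\R^{d\times m}$, biases $b\in\R^m$, and output weights $v\in\R^m$ produces the labels
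\begin{align*}
    h(W,b,v,X)=\psi\left(X^TW+\one b^T\right)v\in\R^n.
\end{align*}
The network memorizes $X$ if $h(\cdot,\cdot,\cdot,X)$ is surjective. For analytic $\psi$, the dimension of the image is the largest rank of the Jacobian. If this rank is $n$, then a network twice as wide memorizes $X$. \cite{madden2024memory} took this route to show that $2\lceil n/d\rceil$ neurons memorize generic $X$.

For arbitrary $X$, parameters have to be counted on every subset of the data. Given $S\subset[n]$, let $\rk(S)$ be the rank of the vectors $(1,x_j)$, $j\in S$. For nonempty $S$, this is one more than the dimension of the affine hull. A neuron acts on $S$ through $\rk(S)$ first layer parameters and one output weight. This leads us to define
\begin{align}
\label{eq:mu}
    \mu_m=\min_{S\subset[n]}\big\{n-|S|+m\rk(S)\big\},\qquad
    \rho=\max_{S\ne\emptyset}\frac{|S|}{\rk(S)},\qquad
    \rho_+=\max_{S\ne\emptyset}\frac{|S|}{\rk(S)+1}.
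\end{align}
Then $\rho/2\le\rho_+\le\rho$, and $\mu_m=n$ if and only if $m\ge\rho$. The first layer Jacobian always has rank at most $\mu_m$. The difficulty is in the converse. When the data is generic, one may prove that a minor is nonzero by choosing convenient data. Here only the weights can be chosen, and the terms of a minor can cancel for all weights. We will see that this really happens, and we will determine how much it can cost.

\subsection{Results}

The following statements hold for every $X$. The rank is that of the Jacobian with respect to $(W,b)$, at generic parameters.
\begin{itemize}
\item Theorems~\ref{thm:branch} and~\ref{thm:gelu}: The rank is $\mu_m$ for GELU, and for every analytic activation whose derivative does not extend to a meromorphic function on $\C$.
\item Theorem~\ref{thm:half}: For $\psi=\exp$, the rank is $n$ whenever $m\ge2\rho-1$. This is sharp by Theorem~\ref{thm:sharp}.
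\item Theorem~\ref{thm:sigmoid}: For the logistic function, tanh, softplus, SiLU, ELU, and every non-polynomial entire activation,
\begin{align*}
    \max\left\{\mu_{\lceil m/2\rceil},\ \mu_m-\binom d2\right\}\le\rank\le\mu_m .
\end{align*}
The upper bound is attained unless two different sets of data points, of the same size at most $d+1$, have the same sum.
\end{itemize}
Theorem~\ref{thm:half} is our main contribution. It shows that, in any dimension, all possible cancellations together cost less than a factor of two in width. Theorem~\ref{thm:toric} restates it for secant varieties of toric varieties. The rank results have the following consequences for memory capacity, again for every $X$.
\begin{itemize}
\item Theorem~\ref{thm:gelucap}: The labels that a GELU network can fit have measure zero if $m<\rho_+$, have nonempty interior if $m\ge\rho_+$, and fill $\R^n$ if $m\ge2\lceil\rho_+\rceil$.
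\item Theorem~\ref{thm:width}: For the activations of Theorem~\ref{thm:sigmoid}, the least width that memorizes $X$ is between $\rho_+$ and $\min\{4\rho,2\rho+d\}$.
\item Theorem~\ref{thm:gated}: A gated network with generic frozen GELU gates memorizes $X$ if and only if $m\ge\rho$.
\item Theorem~\ref{thm:vector}: With labels in $\R^q$, the least width is within a factor of $8$ of $\max_Sq|S|/(\rk(S)+q)$.
\end{itemize}

\subsection{Related work}

For arbitrary distinct points, $n$ neurons suffice with any continuous non-polynomial activation \citep[Thm.~5.1]{pinkus1999}. For points in general position, $O(n/d)$ neurons suffice with threshold units and binary labels \citep{baum1988} and with ReLU and real labels \citep{bubeck2020}. For smooth activations, \cite{montanari2022} treated random data, while \cite{zhang2021} and \cite{madden2024memory} treated generic data. \cite{madden2024deep} extended the generic theory to deep networks. In these generic results the exceptional set is the zero set of an analytic function, and the results do not say whether a particular data set belongs to it. A separate line of work replaces genericity by a separation condition and uses more layers \citep{vershynin2020,yang2026}.

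For $\psi=\exp$ and integer data, the image of $h$ is Zariski dense in a secant variety of a toric variety. Such varieties can have less than the expected dimension. \cite{draisma2008} and \cite{laface2022} bound the dimension from below by polyhedral methods. The closest work to ours is that of \cite{mohammadi2025}. They show that the algebraic matroid of an $m$th secant variety is bounded above by an $m$-fold matroid union, which corresponds to our upper bound $\mu_m$, and they exhibit toric examples where the inequality is strict. Theorem~\ref{thm:toric} supplies a converse for all toric varieties, with the optimal number $\lceil m/2\rceil$ in place of $m$.

\cite{blomenhofer2023}, building on \cite{adlandsvik1988}, proved that an $N$-dimensional invariant cone in an irreducible representation has generic rank within $N$ of the parameter count. Our additive bound, Theorem~\ref{thm:additive}, adapts their stationarity argument to the reducible action of a torus. It determines the threshold for full rank up to a constant factor only when $\rho$ is at least of order $d$. Theorem~\ref{thm:half} has no such restriction and has a different proof. One ingredient, Lemma~\ref{lma:third}, is an algebraic version of classical ideas: the contact loci of \cite{chiantini2002} and the linearity of the fibers of Gauss maps \citep{griffiths1979}.

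We do not use the rank formulas for polynomial activations in \cite{madden2024memory}. As stated in the arXiv version, they overlook the kind of cancellation studied here. For $\psi(t)=t^2$, $d=3$, $m=2$, $n\ge6$, and no biases, they give rank $6$. However, the function $(w_1^Tx)(w_2^Tx)$ is a tangent direction of both neurons, so the rank is at most $5$.

\subsection{Organization}

Section~\ref{sec:prelims} collects preliminaries. Section~\ref{sec:exact} proves the exact rank formulas. Section~\ref{sec:exp} treats the exponential and the activations that reduce to it. Section~\ref{sec:apply} derives the memory capacity results, and Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminaries}
\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$, $\one$ for the vector of ones, and $\one_S$ for the indicator vector of $S$. Functions are applied to vectors coordinate-wise. Juxtaposition of vectors of length $n$ denotes their Hadamard product, and $\langle f,g\rangle=\sum_jf_jg_j$, without conjugation. A property is generic if it holds outside the zero set of a nonzero real analytic function. From now on the word refers to parameters, never to data.

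Let $\widehat X$ be the matrix with columns $(1,x_j)$, and let $L\subset\R^n$ be its row space. Thus $L$ consists of the affine functions on the data. It contains $\one$ and has dimension $D\coloneqq\rk([n])$. The pre-activation vector of neuron $i$ is $z_i=X^Tw_i+b_i\one$, which is an arbitrary element of $L$. We denote its entries by $z_{ij}$.

\subsection{Rank of the Jacobian}

For $\gamma=(\gamma_1,\ldots,\gamma_m)$ with $\gamma_i\in\R^n$, define
\begin{align*}
    J(\gamma)=\left[\diag(\gamma_1)\widehat X^T\,\big|\cdots\big|\,\diag(\gamma_m)\widehat X^T\right].
\end{align*}
This is the transpose of a Khatri-Rao product, and its column space is $\gamma_1L+\cdots+\gamma_mL$. If $v$ has no zero entries, then the Jacobian of $h$ with respect to $(W,b)$ has the same column space as $J(\psi'(z))$, where $z=(z_1,\ldots,z_m)$.

Let $\phi$ be real analytic on an open interval $\I$. We write $\grk_m(\phi,X)$ for the largest rank of $J(\phi(z))$ over $z\in(L\cap\I^n)^m$. This domain is a nonempty convex open subset of $L^m$ and the minors are analytic on it, so the largest rank is attained for generic $z$. In particular, when $\I=\R$ it is attained almost surely at a Gaussian initialization.

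\subsection{Matroid union}

The matroid union theorem \citep[Ch.~42]{schrijver2003} states that $\mu_m$ is the largest size of a union of $m$ affinely independent subsets of the data. For rational data, such a union can be found in polynomial time. We use the following standard consequence.

\begin{lemma}
\label{lma:free}
We have $\max_\gamma\rank J(\gamma)=\mu_m$. In particular, $\grk_m(\phi,X)\le\mu_m$ for every $\phi$.
\end{lemma}
\begin{proof}
The rows indexed by $S$ have rank at most $\rk(S)$ in each of the $m$ blocks, and there are $n-|S|$ other rows. This gives the upper bound. For equality, take disjoint affinely independent sets $S_1,\ldots,S_m$ of total size $\mu_m$ and let $\gamma_i=\one_{S_i}$.
\end{proof}

In many examples, no subset is denser than the whole data set, so that $\rho=n/D$ and $\mu_m=\min\{n,mD\}$. This holds for points in general position. It also holds when a group of affine maps acts transitively on the data. Indeed, the sets attaining $\rho$ are closed under union, by submodularity of $\rk$, so the largest of them is invariant. Thus $\rho=2^d/(d+1)$ for the Boolean cube, and $\rho=a^T/(T(a-1)+1)$ for the one-hot encodings of all words of length $T$ on $a$ letters.

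\subsection{Ridge functions}

\begin{lemma}
\label{lma:ridge}
\begin{enumerate}
\item[(a)] For generic $z\in L^m$, the $mn$ numbers $|z_{ij}|$ are nonzero and distinct.
\item[(b)] The products of elements of $L$ span $\R^n$.
\item[(c)] If $\chi$ is real analytic and not a polynomial on $\I$, then the vectors $\chi(u)$, $u\in L\cap\I^n$, span $\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $(1,x_j)$ are nonzero and no two agree up to sign, which gives (a). So there is $\ell\in L$ with distinct entries. Its powers $\one,\ell,\ldots,\ell^{n-1}$ form a Vandermonde matrix, which gives (b). For (c), suppose that $\langle y,\chi(\eta\one+t\ell)\rangle=0$ for all $\eta\in\I$ and small $t$. Differentiating in $t$ gives $\chi^{(k)}(\eta)\langle y,\ell^k\rangle=0$. No derivative of $\chi$ vanishes identically, so $y=0$.
\end{proof}

\section{Results with an exact rank formula}
\label{sec:exact}

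The variable $\gamma_{ij}$ appears only in row $j$ of $J(\gamma)$, and appears there linearly. Hence every minor is a multi-affine polynomial in $\gamma$, meaning that it has degree at most one in each variable. By Lemma~\ref{lma:free}, some minor of order $\mu_m$ is a nonzero polynomial. We will restrict the weights to a line and show that, for suitable $\phi$, the resulting $mn$ functions of one variable satisfy no such polynomial relation.

\subsection{Activations without a meromorphic derivative}

\begin{theorem}
\label{thm:branch}
Let $\phi$ be real analytic on $\I$. If $\phi$ is not the restriction of a meromorphic function on $\C$, then $\grk_m(\phi,X)=\mu_m$ for all $X$ and $m$.
\end{theorem}
\begin{proof}
Suppose not. Fix $\eta\in\I$, let $f(t)=\phi(\eta+t)$, and take $z$ as in Lemma~\ref{lma:ridge}(a). List the $z_{ij}$ as $c_1,\ldots,c_{mn}$ in order of increasing absolute value. Evaluating a nonzero minor of order $\mu_m$ at the pre-activations $\eta\one+tz_i$ gives a nontrivial multi-affine relation among the germs $f(c_kt)$.

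Let $N$ be minimal such that $f(c_1t),\ldots,f(c_Nt)$ satisfy a nontrivial multi-affine relation. Write it as $P+Qf(c_Nt)=0$, where $P$ and $Q$ are multi-affine polynomials in the first $N-1$ germs. By minimality, $Q$ is not the zero polynomial and does not evaluate to the zero germ. Therefore
\begin{align*}
    f(t)=-\frac PQ\Big(f(c_1t/c_N),\ldots,f(c_{N-1}t/c_N)\Big)
\end{align*}
near zero. If $N=1$, then $f$ is constant. Otherwise, whenever $f$ is meromorphic on the disk of radius $R$, this identity continues it to the disk of radius $R|c_N/c_{N-1}|$. In both cases $f$ extends meromorphically to $\C$, a contradiction.
\end{proof}

Theorem~\ref{thm:branch} applies, for example, to the derivatives of the sigmoid $t/\sqrt{1+t^2}$ and the smoothed ReLU $(t+\sqrt{t^2+4})/2$.

\subsection{GELU}

Let $\Phi$ be the standard normal distribution function, so that GELU is $t\Phi(t)$. This function is entire, so we need another argument. We use the theorem of \cite{ostrowski1946}; see also \cite{kolchin1968}. Let $F$ be a field of meromorphic functions on $\C$ that contains the constants and is closed under differentiation. If $u_1,\ldots,u_N$ are meromorphic, have derivatives in $F$, and are algebraically dependent over $F$, then some nontrivial $\C$-linear combination of them lies in $F$.

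\begin{lemma}
\label{lma:indep}
Let $c_1,\ldots,c_N\in\R$ have nonzero and distinct absolute values. Then $\Phi(c_1t),\ldots,\Phi(c_Nt)$ are algebraically independent over $F=\C\big(t,\Phi'(c_1t),\ldots,\Phi'(c_Nt)\big)$.
\end{lemma}
\begin{proof}
Since $\Phi(-t)=1-\Phi(t)$, we may assume that all $c_k$ are positive. By Ostrowski's theorem, it suffices to rule out $u=\sum_ka_k\Phi(c_kt)\in F$ with $a\ne0$. Let $c=c_l$ be the smallest $c_k$ with $a_k\ne0$. As $t\to-\infty$, the other terms of $u$ are exponentially smaller, so the expansion of Mills' ratio gives the asymptotic series
\begin{align*}
    \frac{u(t)}{\Phi'(ct)}\sim a_l\sum_{p=0}^\infty\frac{(-1)^p(2p-1)!!}{|ct|^{2p+1}}.
\end{align*}
On the other hand, a nonzero element of $F$ is a ratio of finite sums of functions $P(t)e^{-\beta t^2}$, with $P$ a polynomial and $\beta\in\R$. So it has the form $R(t)e^{-\beta t^2}(1+O(e^{-\delta t^2}))$, with $R\ne0$ rational and $\delta>0$. For $u(t)/\Phi'(ct)$ we must have $\beta=0$. The displayed series is then the Laurent series of $R$ at infinity. This is impossible, since the series diverges for every $t$.
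\end{proof}

\begin{theorem}
\label{thm:gelu}
Let $\psi(t)=t\Phi(t)$. For all $X$ and $m$, we have $\grk_m(\psi',X)=\grk_m(\psi,X)=\mu_m$. The Jacobian of $h$ with respect to $(W,b,v)$ has generic rank $\min\{n,\mu_m+m\}$.
\end{theorem}
\begin{proof}
Take $z$ as in Lemma~\ref{lma:ridge}(a), and let $F$ be the field of Lemma~\ref{lma:indep} for the numbers $z_{ij}$. Since $\psi'(t)=\Phi(t)+t\Phi'(t)$, the functions $\psi'(tz_{ij})$ are algebraically independent over $F$. So are the functions $\psi(tz_{ij})$. Lemma~\ref{lma:free} now gives the first claim.

The output weights contribute the $m$ additional columns $\psi(z_i)$, so the full Jacobian has rank at most $k\coloneqq\min\{n,\mu_m+m\}$. Let $\chi(t)=t\psi'(t)-\psi(t)=t^2\Phi'(t)$. Because $z_i\in L$, the vector $z_i\psi'(z_i)$ is in the column space of $J(\psi'(z))$. Hence, at $v=\one$, the full Jacobian has the same column space as $M(\psi'(z),z)$, where
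\begin{align*}
    M(\gamma,z)=\big[J(\gamma)\,\big|\,\chi(z_1)\,\big|\cdots\big|\,\chi(z_m)\big].
\end{align*}
Choose $\gamma^0$ with $\rank J(\gamma^0)=\mu_m$. By Lemma~\ref{lma:ridge}(c), we can choose $z$ such that $M(\gamma^0,z)$ has a nonzero minor of order $k$. After a small perturbation, $z$ also satisfies Lemma~\ref{lma:ridge}(a). The same minor of $M(\gamma,tz)$ is a polynomial in $\gamma$ whose coefficients are entire functions in $F$. It is nonzero, as we see at $\gamma=\gamma^0$ and $t=1$. By algebraic independence, it remains nonzero after substituting $\gamma=\psi'(tz)$.
\end{proof}

\section{Results involving the exponential}
\label{sec:exp}

For the logistic function and integer data, the $n$ entries of $\psi'(z_i)$ are rational functions of only $d+1$ exponentials. Algebraic independence is then unavailable. We instead study $\phi=\exp$, which describes the tail of the logistic function, and transfer the results in Section~\ref{sec:transfer}.

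\subsection{Proof sketch}

Suppose that the rows of $J(e^z)$ are dependent for all $z$. Delete data points until the dependence is minimal. It is then given by a vector $r$, unique up to scale, with no zero entries. We want to show that $n$ is at least about $mD/2$.

Adding $u\in L$ to all the $z_i$ only rescales the rows of $J(e^z)$. So multiplying $r$ by $u$ amounts to moving all neurons in the same direction. To first order, this is a sum of motions of one neuron at a time, and moving one neuron preserves the orthogonality of $r$ to the columns of the other $m-1$ neurons. Applying this twice, we find that $uu'r$ is a sum of vectors, each of which is orthogonal to all but two neurons.

We then show that the vectors $uu'r$ detect all $D$ directions of every neuron. There are $mD$ directions to detect. There are at most $n$ linearly independent vectors, and each serves at most two neurons. Thus $mD\le2n$.

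\subsection{Stresses}

Fix $m\ge1$. Let $K$ be the field of meromorphic functions of $z_0,z_1,\ldots,z_m$, each ranging over the complexification of $L$. The extra variable $z_0$ is needed only in Section~\ref{sec:additive}. Let $L_K\subset K^n$ be the $K$-span of $L$. In Sections 4.2--4.4, spans and dimensions of subspaces of $K^n$ are over $K$. For $I\subset[m]$, define
\begin{align*}
    T_i=e^{z_i}L_K,\qquad V_I=\sum_{i\in I}T_i,\qquad R_I=V_I^\perp\subset K^n.
\end{align*}
Then $\dim V_{[m]}=\grk_m(\exp,X)$. Borrowing a term from rigidity theory, we call the elements of $R_{[m]}$ stresses. A permutation of the variables $z_i$ induces an automorphism of $K$, which acts on $K^n$ entry-wise and permutes the spaces $T_i$. This is what we mean below by symmetry.

For $u\in L$, let $\partial_{i,u}$ be the derivative with respect to $z_i$ in the direction $u$. We extend the definition $K$-linearly to $u\in L_K$. Each $\partial_{i,u}$ is a derivation of $K$, acts entry-wise on $K^n$, and preserves $L_K$. Let $r\in R_I$, $k\in I$, and $\zeta\in L$. Differentiating $\langle r,e^{z_k}\zeta\rangle=0$ gives
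\begin{align}
\label{eq:diff}
    \langle\partial_{i,u}r,e^{z_k}\zeta\rangle=
    \begin{cases}-\langle ur,e^{z_k}\zeta\rangle&\text{if }i=k,\\0&\text{if }i\ne k.\end{cases}
\end{align}

\begin{lemma}
\label{lma:move}
If $u\in L$ and $I\subset[m]$, then $uR_I\subset R_I+\sum_{i\in I}R_{I\setminus\{i\}}$.
\end{lemma}
\begin{proof}
Let $r\in R_I$. By Eq.~\eqref{eq:diff}, $\partial_{i,u}r\in R_{I\setminus\{i\}}$ and $ur+\sum_{i\in I}\partial_{i,u}r\in R_I$.
\end{proof}

We call $X$ an $m$-circuit if the rows of $J(e^z)$ are dependent over $K$ while every proper subset of them is independent. Deleting rows is the same as deleting data points, so every data set with $\grk_m(\exp,X)<n$ contains an $m$-circuit. For an $m$-circuit, $n\ge2$ and $R_{[m]}$ is spanned by a single stress $r$ with no zero entries. We normalize its first entry to be $1$. By uniqueness, $r$ is invariant under permutations of $z_1,\ldots,z_m$.

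\begin{lemma}
\label{lma:third}
Let $X$ be an $m$-circuit with stress $r$, let $i\in[m]$, and let $\xi\in L_K$. If $\langle uu'r,e^{z_i}\xi\rangle=0$ for all $u,u'\in L$, then $\xi=0$.
\end{lemma}
\begin{proof}
By symmetry we may take $i=1$. Write $\partial_u=\partial_{1,u}$ and define the subspaces
\begin{align*}
    Z&=\{f\in K^n\mid\langle fr,e^{z_1}\zeta\rangle=0\text{ for all }\zeta\in L\},\\
    A&=Z\cap L_K,\\
    N&=\{\alpha\in A\mid\alpha u\in Z\text{ for all }u\in A\}.
\end{align*}
Since $r$ is a stress, $\one\in Z$. Let $u\in A$. By Eq.~\eqref{eq:diff}, $\partial_ur$ is a stress. Its first entry is zero, so $\partial_ur=0$. Differentiating the equations that define $Z$ therefore gives the rule
\begin{align}
\label{eq:rule}
    uf+\partial_uf\in Z\qquad\text{for all }u\in A\text{ and }f\in Z.
\end{align}
In particular, for $u,u'\in A$,
\begin{align}
\label{eq:iff}
    uu'\in Z\iff\partial_uu'\in A.
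\end{align}
So, if $\alpha\in N$ and $u\in A$, then both $\partial_u\alpha$ and $\partial_\alpha u$ lie in $A$.

First, we show that $\partial_\beta\alpha\in N$ for all $\alpha,\beta\in N$. Let $u\in A$. Applying Eq.~\eqref{eq:rule} to $\alpha\beta\in Z$ in the direction $u$ gives
\begin{align*}
    u\alpha\beta+(\partial_u\alpha)\beta+\alpha(\partial_u\beta)\in Z.
\end{align*}
Each of the last two terms is a product of an element of $A$ and an element of $N$, so $u\alpha\beta\in Z$. Applying Eq.~\eqref{eq:rule} to $\alpha u\in Z$ in the direction $\beta$ gives
\begin{align*}
    u\alpha\beta+(\partial_\beta\alpha)u+\alpha(\partial_\beta u)\in Z.
\end{align*}
The first and last terms lie in $Z$, so the middle term does too. Since $\partial_\beta\alpha\in A$ and $u\in A$ was arbitrary, $\partial_\beta\alpha\in N$.

Second, every product of elements of $N$ lies in $Z$. This holds for the empty product $\one$. If it holds for all products of length $k$, then, for $\alpha_1,\ldots,\alpha_k,\beta\in N$, Eq.~\eqref{eq:rule} gives
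\begin{align*}
    \beta\alpha_1\cdots\alpha_k+\sum_{l=1}^k\alpha_1\cdots(\partial_\beta\alpha_l)\cdots\alpha_k\in Z.
\end{align*}
The sum lies in $Z$ by the first step and the induction hypothesis. So the claim holds for length $k+1$.

Third, $N\subset K\one$. Let $\alpha\in N$, and let $S\subset[n]$ be the set of positions where $\alpha$ agrees with its first entry. By Lagrange interpolation over $K$, $\one_S$ is a polynomial in $\alpha$. So $\one_S\in Z$, which says that $\one_Sr$ is orthogonal to $T_1$. But $\one_Sr$ is invariant under permutations of $z_1,\ldots,z_m$, so it is orthogonal to all of $T_1,\ldots,T_m$. It is a nonzero stress, and so $S=[n]$.

Finally, suppose that $\xi\ne0$ satisfies the hypothesis. Then $\xi u\in Z$ for all $u\in L_K$, including $u=\one$. Hence $\xi\in N$, and so $\xi$ is a nonzero multiple of $\one$. It follows that $A=L_K$. The right side of Eq.~\eqref{eq:iff} is then always true, so $N=L_K$. By the third step $D=1$, which is impossible for two or more distinct points.
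\end{proof}

\subsection{A factor of two}

\begin{theorem}
\label{thm:half}
Every $m$-circuit satisfies $2n>(m+1)D$. Consequently, for every $X$, we have $\grk_m(\exp,X)=n$ whenever $m\ge2\rho-1$, and $\grk_m(\exp,X)\ge\mu_{\lceil m/2\rceil}$ for all $m$.
\end{theorem}
\begin{proof}
Let $X$ be an $m$-circuit with stress $r$. For $k=1,2$, let $U_k$ be the sum of the spaces $R_I$ over all $I\subset[m]$ that omit at most $k$ indices. By Lemma~\ref{lma:move},
\begin{align*}
    ur\in U_1\quad\text{and}\quad uu'r\in U_2\qquad\text{for all }u,u'\in L.
\end{align*}
Since $r$ has no zero entries, $p\coloneqq\dim U_1\ge D$.

We build a basis $\mathcal B$ of $U_2$. Start with $r$. Extend to a basis of $U_1$ with $p-1$ vectors, each lying in some $R_I$ that omits one index. Then extend to a basis of $U_2$ with at most $n-p$ vectors, each lying in some $R_I$ that omits two indices. Let $e$ be the number of pairs $(f,i)\in\mathcal B\times[m]$ such that $f$ is not orthogonal to $T_i$. By construction,
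\begin{align*}
    e\le(p-1)+2(n-p)\le2n-D-1.
\end{align*}
On the other hand, Lemma~\ref{lma:third} shows that no nonzero vector of $T_i$ is orthogonal to all of $\mathcal B$. Since $\dim T_i=D$, at least $D$ members of $\mathcal B$ are not orthogonal to $T_i$. Thus $e\ge mD$, which proves the first claim.

Now let $X$ be arbitrary. If $S\subset[n]$ indexes an $m$-circuit, then $m+1<2|S|/\rk(S)\le2\rho$. So there is no such $S$ when $m\ge2\rho-1$, which proves the second claim. A union of $\lceil m/2\rceil$ affinely independent sets has $\rho\le\lceil m/2\rceil\le(m+1)/2$. Its rows are therefore independent, and the third claim follows from the matroid union theorem.
\end{proof}

\begin{theorem}
\label{thm:sharp}
For every $D\ge2$, there is a data set in $\Z^{D-1}$ with $\rho=(D+1)/2$ such that $\grk_m(\exp,X)<n$ for all $m<2\rho-1$.
\end{theorem}
\begin{proof}
Take the $\binom{D+1}2$ points $e_a+e_b$, $1\le a\le b\le D$. They lie in the hyperplane of $\R^D$ where the coordinates sum to $2$, which we identify with $\R^{D-1}$ by dropping a coordinate. Then $\rk$ is the linear rank in $\R^D$.

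Regard a subset as a graph with loops. A connected component on $p$ vertices has rank $p-1$ if it is bipartite, and rank $p$ otherwise. In both cases, a component of rank $k$ has at most $\binom{k+1}2$ edges. By superadditivity, the same bound holds for every subset of rank $k$. Hence $\rho=(D+1)/2$.

Identify $\R^n$ with the symmetric $D\times D$ matrices. An element of $L$ has entries $u_a+u_b$ for some $u\in\R^D$. So $e^{z_i}=t_it_i^T$ for some $t_i\in\R^D$, and $e^{z_i}L=\{t_iy^T+yt_i^T\mid y\in\R^D\}$. If $m<D=2\rho-1$, choose $\alpha\ne0$ orthogonal to $t_1,\ldots,t_m$. The nonzero functional $Y\mapsto\alpha^TY\alpha$ vanishes on the column space of $J(e^z)$.
\end{proof}

Here is the geometric form of these results. Suppose $x_1,\ldots,x_n\in\Z^d$. Let $Y\subset\C^n$ be the affine cone over the associated toric variety, that is, the Zariski closure of the set of vectors $s(t^{x_1},\ldots,t^{x_n})$ with $s\in\C$ and $t\in(\C\setminus\{0\})^d$. Its $m$th secant variety $\sigma_m(Y)$ is the closure of the set of sums of $m$ points of $Y$. The generic rank of $Y$ is the least $m$ with $\sigma_m(Y)=\C^n$.

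\begin{theorem}
\label{thm:toric}
The generic rank of $Y$ is between $\lceil\rho\rceil$ and $\lceil2\rho\rceil-1$. A union of $\lceil m/2\rceil$ sets of coordinates, each algebraically independent on $Y$, is algebraically independent on $\sigma_m(Y)$. For every $m$, there is a toric variety for which this fails with $\lceil m/2\rceil+1$ sets.
\end{theorem}
\begin{proof}
The map $z\mapsto\sum_ie^{z_i}$ has Zariski dense image in $\sigma_m(Y)$ and Jacobian $J(e^z)$. By the Jacobian criterion, a set of coordinates is algebraically independent on $\sigma_m(Y)$ exactly when the corresponding rows are generically independent. For $m=1$, this is affine independence. Now apply Lemma~\ref{lma:free} and Theorem~\ref{thm:half}. For the last claim, take $D=m+1$ in Theorem~\ref{thm:sharp}, so that $\lceil\rho\rceil=\lceil m/2\rceil+1$.
\end{proof}

\subsection{An additive bound}
\label{sec:additive}

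When $n$ is large compared to $d^2$, cancellation costs much less than a factor of two. The next lemma follows the stationarity argument of \cite{adlandsvik1988} and \cite{blomenhofer2023}.

\begin{lemma}
\label{lma:stationary}
If every $j\in[n]$ is in the support of some stress, then $\dim V_{[m]}\ge mD-\binom{D-1}2$.
\end{lemma}
\begin{proof}
For $I\subset[m]$, let $E_I=\{\xi\in L_K\mid e^{z_0}\xi\in V_I\}$. By symmetry, $\dim E_I$ depends only on $k=|I|$. Call it $\epsilon_k$. Exchanging $z_0$ and $z_{k+1}$ shows that $\epsilon_k=\dim(T_{k+1}\cap V_{[k]})$ for $k<m$. Hence
\begin{align*}
    \dim V_{[m]}=mD-\sum_{k=0}^{m-1}\epsilon_k.
\end{align*}

First, no $E_I$ contains a nonzero constant vector $\xi$. Indeed, $V_I$ is preserved by every $\partial_{0,u}$, so it would contain $e^{z_0}\xi u_1\cdots u_p$ for all $u_1,\ldots,u_p\in L$. By Lemma~\ref{lma:ridge}(b), it would contain a coordinate vector. Every stress would then vanish at that coordinate, contrary to the hypothesis. In particular, $\epsilon_m\le D-1$.

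Second, suppose that $\epsilon_{k-1}=\epsilon_k$ for some $k\in[m]$. Then $E\coloneqq E_{[k]}$ equals $E_{[k]\setminus\{i\}}$ for every $i\in[m]$. So $E$ is preserved by $\partial_{i,u}$ for all $i\in[m]$ and $u\in L$. Let $\Delta_u=\sum_{i=0}^m\partial_{i,u}$. The operator $f\mapsto\Delta_uf-uf$ sends $e^{z_i}\xi$ to $e^{z_i}\Delta_u\xi$, for all $0\le i\le m$ and $\xi\in L_K$. It therefore preserves $V_{[k]}$, and it follows that $\Delta_u$ preserves $E$. By subtraction, so does $\partial_{0,u}$.

Now take the reduced row echelon basis of $E$. A partial derivative of a basis vector lies in $E$ and vanishes in all pivot positions, so it is zero. Thus the basis is constant, and $E=0$ by the first step.

We have shown that $\epsilon_{k-1}\le\max\{\epsilon_k-1,0\}$ for all $k\in[m]$. Hence $\sum_{k<m}\epsilon_k\le(D-2)+\cdots+1=\binom{D-1}2$.
\end{proof}

\begin{theorem}
\label{thm:additive}
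For all $X$ and $m$, we have $\grk_m(\exp,X)\ge\mu_m-\binom d2$. Moreover, $\grk_m(\exp,X)=n$ whenever $m\ge\lfloor\rho+d/2\rfloor$.
\end{theorem}
\begin{proof}
Restrict the data to a union of $m$ affinely independent sets of total size $\mu_m$. It suffices to show that its stress space has dimension at most $\binom d2$. Assume that this space is nonzero, and let $S$ be the union of the supports of its elements. Restricting further to $S$ does not change the dimension. Since $|S|\le m\rk(S)$, Lemma~\ref{lma:stationary} bounds the dimension by $\binom{\rk(S)-1}2\le\binom d2$.

For the second claim, let $S$ index an $m$-circuit and let $k=\rk(S)$. Lemma~\ref{lma:stationary} gives $|S|-1\ge mk-\binom{k-1}2$. This rearranges to $m\le|S|/k+(k-3)/2\le\rho+d/2-1$.
\end{proof}

\subsection{Extension to sigmoids and entire functions}
\label{sec:transfer}

Let $\phi$ be real analytic on $\I$. We say that $\phi$ has an exponential limit if it extends holomorphically to a connected open set $\Omega\subset\C$ containing $\I$, and there are $a_k,b_k,c_k\in\C$ such that
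\begin{align*}
    b_k+c_kt\in\Omega\quad\text{and}\quad a_k\phi(b_k+c_kt)\to e^t\qquad\text{for all }t\in\C\text{ with }|t|<1.
\end{align*}
The derivatives of the logistic function, softplus, and ELU (with $\I=(-\infty,0)$) have this property with $(a_k,b_k,c_k)=(e^k,-k,1)$. For tanh, take $(e^{2k}/4,-k,1/2)$. For SiLU, take $(-e^k/k,-k,1)$.

Every non-polynomial entire $\phi$ has an exponential limit as well. By the Wiman-Valiron theorem \citep{hayman1974}, there are $b_k\in\C$ and $\nu_k\to\infty$ such that $\phi(b_ke^s)/(e^{\nu_ks}\phi(b_k))\to1$ uniformly for $|s|\le\nu_k^{-2/3}$. Take $e^s=1+t/\nu_k$. This covers sine, erf, and Gaussian activations.

We say that $X$ has distinct sums if no two different sets of data points, of the same size at most $d+1$, have the same sum. Independent samples from any atomless distribution have distinct sums almost surely. To see this, fix two such sets and condition on all the points except one in their symmetric difference. The distribution may be supported on a curve, a fractal, or a union of subspaces.

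\begin{theorem}
\label{thm:sigmoid}
Suppose that $\phi$ has an exponential limit. For all $X$ and $m$,
\begin{align*}
    \max\left\{\mu_{\lceil m/2\rceil},\ \mu_m-\binom d2\right\}\le\grk_m(\phi,X)\le\mu_m.
\end{align*}
If $m\ge\min\{2\rho-1,\lfloor\rho+d/2\rfloor\}$, then $\grk_m(\phi,X)=n$. If $X$ has distinct sums, then $\grk_m(\phi,X)=\mu_m$ for all $m$.
\end{theorem}
\begin{proof}
We first show that $\grk_m(\phi,X)\ge\grk_m(\exp,X)$. Choose $z\in L^m$ with all $|z_{ij}|<1$, and a minor $P$ of order $\grk_m(\exp,X)$, such that $P(e^z)\ne0$. Since $P$ is homogeneous and continuous, $P\circ\phi$ is nonzero at the complex pre-activations $b_k\one+c_kz_i$ for large $k$.

The function $P\circ\phi$ is holomorphic on the open set of complex pre-activations whose entries all lie in $\Omega$. Within this set, we can shrink $z$ to zero and then move $b_k$ along a path in $\Omega$ to a point $\eta\in\I$. So $P\circ\phi$ is not identically zero on the component that contains $(\eta\one,\ldots,\eta\one)$. By the identity theorem, it is not identically zero on any real neighborhood of that point. This proves the inequality. The first two claims now follow from Lemma~\ref{lma:free} and Theorems~\ref{thm:half} and~\ref{thm:additive}.

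For the last claim, it suffices to treat $\phi=\exp$. A nonzero minor of $J(\gamma)$ of order $\mu_m$ is a linear combination of monomials $\prod_i\prod_{j\in S_i}\gamma_{ij}$, where $|S_i|\le d+1$ is the number of columns taken from block $i$. At $\gamma=e^z$, such a monomial becomes
\begin{align*}
    \exp\Bigg(\sum_{i=1}^m\Big(|S_i|b_i+w_i^T\sum_{j\in S_i}x_j\Big)\Bigg).
\end{align*}
If $X$ has distinct sums, then different monomials give exponentials of different linear forms in $(W,b)$. These are linearly independent, so the minor does not vanish identically.
\end{proof}

\section{Application to machine learning models}
\label{sec:apply}

\subsection{From rank to memorization}

Part (b) of the next lemma is the doubling argument of \cite{zhang2021} and \citet[Thm.~5.2]{madden2024memory}. \cite{blekherman2015} used the same argument for tensor rank.

\begin{lemma}
\label{lma:double}
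\begin{enumerate}
\item[(a)] If $\psi$ is locally Lipschitz and $m<\rho_+$, then the image of $h(\cdot,\cdot,\cdot,X)$ has measure zero.
\item[(b)] Suppose that $h(\cdot,\cdot,\cdot,X)$ is $C^1$ near a point where its Jacobian has rank $n$. Then its image has nonempty interior, and the network of width $2m$ memorizes $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose $S$ with $m(\rk(S)+1)<|S|$. The labels on $S$ are a locally Lipschitz function of $v$ and the restrictions of the $z_i$ to $S$. These range over a space of dimension $m(\rk(S)+1)$, so the labels lie in a null subset of $\R^S$.

For (b), the submersion theorem shows that the image contains a ball. The image at width $2m$ contains all differences of points of this ball, and it is closed under scaling. So it is $\R^n$.
\end{proof}

\subsection{Two layer networks}

\begin{theorem}
\label{thm:gelucap}
Let $\psi$ be GELU and let $X$ be arbitrary. The image of $h(\cdot,\cdot,\cdot,X)$ has measure zero if $m<\rho_+$, has nonempty interior if $m\ge\rho_+$, and equals $\R^n$ if $m\ge2\lceil\rho_+\rceil$.
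\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:mu}, $\mu_m+m\ge n$ if and only if $m\ge\rho_+$. Apply Theorem~\ref{thm:gelu} and Lemma~\ref{lma:double}, giving any surplus neurons zero output weight.
\end{proof}

The same threshold applies to the empirical neural tangent kernel, which is the Gram matrix of the rows of the Jacobian. For GELU, it is singular at all parameters if $m<\rho_+$. If $m\ge\rho_+$, it is almost surely positive definite at a Gaussian initialization.

\begin{theorem}
\label{thm:width}
Let $\psi$ be locally Lipschitz and real analytic on an open interval, and suppose that $\psi'$ has an exponential limit. For every $X$, the least width $m^*$ that memorizes $X$ satisfies
\begin{align*}
    \rho_+\le m^*\le\min\{4\rho,\ 2\rho+d\}.
\end{align*}
If $X$ has distinct sums, then $m^*\le2\lceil\rho\rceil$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sigmoid}, the Jacobian attains rank $n$ at width $\lceil2\rho\rceil-1$ and at width $\lfloor\rho+d/2\rfloor$. With distinct sums, it does so at width $\lceil\rho\rceil$. Apply Lemma~\ref{lma:double}.
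\end{proof}

The doubling cannot be avoided in this generality. For $n\ge2$ collinear points, $\rho=n/2$. A nonzero sum of $m$ real exponentials has at most $m-1$ zeros, so alternating labels require $n=2\rho$ neurons when $\psi=\exp$.

\subsection{Gated networks}

In a gated linear unit, the activation multiplies a second affine function of the input. With GELU gates, this is the GEGLU layer of \cite{shazeer2020}. After absorbing the output weights, a gated network of width $m$ produces the labels $\sum_{i=1}^m\psi(z_i)\xi_i$, where $z_i,\xi_i\in L$. If the gates $z_i$ are frozen, then no doubling is needed and we obtain the exact width.

\begin{theorem}
\label{thm:gated}
Let $\psi$ be GELU, let $X$ be arbitrary, and let $z\in L^m$ be generic. The map $(\xi_1,\ldots,\xi_m)\mapsto\sum_i\psi(z_i)\xi_i$ is onto $\R^n$ if and only if $m\ge\rho$.
\end{theorem}
\begin{proof}
The image is the column space of $J(\psi(z))$. It has dimension $\mu_m$ by Theorem~\ref{thm:gelu}.
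\end{proof}

This result is constructive: draw the gates at random and solve one linear system.

\subsection{Multivariate outputs}

Now replace $v$ by a matrix $V\in\R^{m\times q}$, and define
\begin{align*}
    \tau=\max_{S\ne\emptyset}\frac{q|S|}{\rk(S)+q}.
\end{align*}

\begin{theorem}
\label{thm:vector}
Let $\psi$ be as in Theorem~\ref{thm:width}. For all $X$ and $q$, the least width at which $(W,b,V)\mapsto\psi(X^TW+\one b^T)V$ is onto $\R^{n\times q}$ is between $\tau$ and $8\tau$.
\end{theorem}
\begin{proof}
The $q|S|$ outputs on $S$ depend on only $m(\rk(S)+q)$ parameters. The lower bound follows as in Lemma~\ref{lma:double}(a). For the upper bound, note that
\begin{align}
\label{eq:tau}
    |S|\le\tau+(\tau/q)\rk(S)\qquad\text{for all }S\subset[n].
\end{align}
Also, $\psi$ is not a polynomial on its interval, since $e^t$ is not a limit of polynomials of bounded degree. So Lemma~\ref{lma:ridge}(c) applies to $\psi$.

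Suppose that $q>3\tau/2$. Taking $S=[n]$ in Eq.~\eqref{eq:tau} and using $\rk([n])\le n$ gives $n\le3\tau$. By Lemma~\ref{lma:ridge}(c), there are $n$ neurons whose output vectors form a basis of $\R^n$, and we can solve for $V$.

Now suppose that $q\le3\tau/2$, and let $k=\lceil\tau/q\rceil$. By Eq.~\eqref{eq:tau}, $\mu_k\ge n-\tau$. By Theorem~\ref{thm:sigmoid}, the map $G(z)=\sum_{i=1}^{2k-1}\psi(z_i)$ has a derivative of rank at least $n-\tau$ at some $z^0$. By Lemma~\ref{lma:ridge}(c), there are $u_1,\ldots,u_p\in L$, with $p\le\tau$, such that the vectors $\psi(u_l)$ and the image of this derivative together span $\R^n$. The map
\begin{align*}
    (z,a)\mapsto G(z)-G(z^0)+\sum_{l=1}^pa_l\psi(u_l)
\end{align*}
is a submersion at $(z^0,0)$ and vanishes there. So every vector in $\R^n$ is a multiple of one of its values. Apply this to each of the $q$ output coordinates, sharing the neurons $u_l$. The total width is at most $2(2k-1)q+\tau\le5\tau+2q\le8\tau$.
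\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For arbitrary data, the correct replacement for the first layer parameter count is the matroid union rank $\mu_m$. GELU networks attain it on every data set. Sigmoid networks attain it on data with distinct sums. In general they fall short by at most $\binom d2$ in rank and by less than a factor of two in width. For the exponential activation, and so for toric varieties, this factor is sharp.

Several questions remain. We do not know whether the logistic function or tanh ever falls short of $\mu_m$. Our theorems do not cover ReLU, or activations with a rational derivative such as arctan. For ungated GELU networks, a factor of two still separates our necessary and sufficient widths for fitting all labels. Finally, we give no bound on the smallest singular value of the Jacobian. Such a bound, in terms of a robust version of $\rho$, would be a step toward convergence rates for gradient descent on structured data at the smallest possible width.

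\end{document}
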